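# What Strictly Causal State Information Is Worth to a Gaussian Relay: An Upper Bound Attained by Noise Shaping in a Low-Power Limit

Claude

*Autonomous unpublished manuscript*

*Abstract*—A Gaussian relay channel is considered in which only the relay learns an additive state of power $P_S$, and learns it strictly causally. Li, Simeone and Yener showed that, without receiver noise, such a relay adds its full power to that of the source although it knows nothing about the message. It is shown here that with noise of power $N_0>0$ and no conferencing, at most the fraction $\rho=P_S/(P_S+N_0)$ of the corresponding rate gain survives, at all powers. The constant is best possible: a one-pole filter at the relay attains it when the source power and the ratio of relay power to source power both tend to zero. In the same limit the Li–Simeone–Yener rate, with arbitrary inputs and auxiliary variables, attains at most $\rho^2/(1-\rho+\rho^2)$. Its gain can therefore be improved at every noise level, by a factor that is unbounded as $\rho\to0$. The upper bound extends to interactive conferencing. The exact first-order gain is also found when the only link is a source-to-relay link of capacity proportional to the relay power. The converse rests on a strengthened entropy power inequality.

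## I. INTRODUCTION

A node close to an interferer can measure the interference, but only after it has occurred. Such outdated information does not raise the capacity of a memoryless point-to-point channel. In a network it can, because one node may describe the interference to the receiver on behalf of another [3].

Li, Simeone and Yener [1], [2] developed this idea for a relay channel with conferencing links, using noisy network coding [4]. Their Gaussian model is
$$Y_i=X_i+X_{R,i}+S_i+Z_i, \tag{1}$$
where the source input, relay input, state and noise have powers $P$, $P_R$, $P_S$ and $N_0$. Put
$$\sigma^2=P_S+N_0,\quad \rho=\frac{P_S}{\sigma^2},\quad R_0=\mathcal C\Big(\frac{P}{\sigma^2}\Big),\quad R_1=\mathcal C\Big(\frac{P+P_R}{\sigma^2}\Big).$$
Without conferencing, a relay that ignores the state leaves the capacity at $R_0$. Corollary 2 of [1] shows that for $N_0=0$ the state raises it to $R_1$. For $N_0>0$, a gap remains in [1] between the achievable rate and the cut-set bound.

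In this work we improve both sides of that gap. Without conferencing, the capacity satisfies
$$C\le R_0+\rho\,(R_1-R_0), \tag{2}$$
and for no $P_S,N_0>0$ can $\rho$ be replaced by a smaller constant. The scheme that meets (2) as $P\to0$ and $P_R/P\to0$ does not describe the state at all. The relay colors the interference, and the source water-fills. No choice of distributions in the rate expression of [1] does as well.

Outer bounds for multiple access channels with strictly causal states are given in [5], and a strengthened cut-set bound for relay channels in [6]. We know of no evaluation of these that gives (2). Linear filtering of past noise is familiar from Gaussian feedback coding [7], and linear relaying is known to help at low power [8], [9]. Concentrating interference in part of the band recalls Costa's noisebergs for the Z-interference channel [10].

The converse needs to compare the entropies of $A$, $A+Z$ and $X+A+Z$ for arbitrary independent vectors $X$ and $A$. Costa's inequality [11] does this for Gaussian $X$, and Liu [12] showed that its direct extension to non-Gaussian $X$ fails. Courtade [13] gives a different inequality of this type. Our proof borrows three ideas: a spectral gap improves Gaussian entropy inequalities [14], maximal correlation controls Fisher information [15], and maximal correlation is determined by the Hessian of a difference of entropies [16]. The step we add is that convexity of mutual information forces an extremal $A$ to have the required spectral gap.

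*Notation*: Rates are in nats unless stated otherwise. We write $\mathcal C(x)=\frac12\ln(1+x)$ and $g(x)=\frac12\ln(2\pi e x)$. The law $\mathcal N(0,qI_n)$ is denoted by $\gamma_q$, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

## II. SYSTEM MODEL

In (1), $S_i\sim\mathcal N(0,P_S)$ and $Z_i\sim\mathcal N(0,N_0)$ are i.i.d. sequences, independent of each other and of a uniform message $W$. Throughout, $P_S,N_0>0$.

*Definition 1 ([1]):* A code of length $n$ operates as follows at each time $i$.

1) The source sends the relay a symbol $T_{SR,i}$, a function of $(W,T_{RS}^{i-1})$. The relay sends the source a symbol $T_{RS,i}$, a function of $(S^{i-1},T_{SR}^{i-1})$. The logarithms of the alphabet sizes sum over $i$ to at most $nC_{SR}$ and $nC_{RS}$, respectively.

2) The input $X_i$ is a function of $(W,T_{RS}^i)$, and $X_{R,i}$ is a function of $(S^{i-1},T_{SR}^i)$. They satisfy $\mathbb E\|X^n\|^2\le nP$ and $\mathbb E\|X_R^n\|^2\le nP_R$.

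The destination estimates $W$ from $Y^n$. The capacity $C$ is the supremum of the rates at which the average error probability can be made to vanish.

The rate expression of [1, Proposition 1] is
$$R_{\rm LSY}=\sup\min\left\{\begin{array}{l} I(X;Y|X_R,V,U)+C_{SR},\\ I(X,X_R,V;Y|U)-I(V;S|X_R,U)+C_{SR}+C_{RS},\\ I(X,X_R,V;Y)-I(V;S|X_R,U)\end{array}\right\}. \tag{3}$$
We take the supremum over all laws $p(s)p(u)p(x|u)p(x_R|u)p(v|s,x_R,u)$, Gaussian or not, with $\mathbb EX^2\le P$ and $\mathbb EX_R^2\le P_R$.

We also use the abbreviations
$$L=P+\sigma^2,\qquad \theta=1-\frac{N_0}{L}\in[\rho,1).$$

## III. ACHIEVABLE SCHEME AND UPPER BOUNDS

### A. Achievable Scheme: Noise Shaping

For $P>0$ and $P_R\ge0$, let
$$u=\sqrt{1+\frac{P+P_R}{P_S}},\qquad v=1-\frac{(u+1)P_R}{P+P_R},$$
so that $(u-1)(1-v)=P_R/P_S$. Call $(P,P_R)$ *admissible* if $v>0$, and in that case define
$$R_{\rm sh}(P,P_R)=\mathcal C\Big(\frac{P+P_R}{\sigma^2}\Big)-\frac{(1-\rho)P_R}{2(N_0+vP_S)}. \tag{4}$$

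*Proposition 1:* If $(P,P_R)$ is admissible, then $C\ge R_{\rm sh}(P,P_R)$. More generally, if $a,b\ge0$ and $(P',P_R')=(P-a^2,P_R-b^2)$ is admissible, then
$$C\ge R_{\rm sh}(P',P_R')+\min\Big\{C_{SR},\ \mathcal C\Big(\frac{(a+b)^2}{\sigma^2+P'+P_R'}\Big)\Big\}. \tag{5}$$

*Proof:* If $P_R=0$, the relay stays silent and the first claim is immediate. Otherwise let $\tau=(u-1)/(u-v)\in(0,1)$, so that $(1-\tau)u+\tau v=1$. The relay sends $X_{R,1}=0$ and
$$X_{R,i}=\alpha X_{R,i-1}-\beta S_{i-1},\qquad \alpha=1-2\tau,\quad \beta=2\tau(1-v)=2(1-\tau)(u-1).$$
Its power at each time is at most $\beta^2P_S/(1-\alpha^2)=P_R$. The destination adds $\alpha^{i-1}G$ to $Y_i$, where $G\sim\mathcal N(0,P_R)$ is generated locally. (A good value of $G$ can be fixed afterwards.) The source then faces stationary Gaussian noise of variance $\sigma^2+P_R$ and spectrum $f=N_0+P_S|H(z)|^2$, $|z|=1$, where
$$H(z)=1-\frac{\beta z}{1-\alpha z}=\frac{(1-\tau)u(1-z)+\tau v(1+z)}{(1-\tau)(1-z)+\tau(1+z)}.$$

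For real $c,d$ and $|z|=1$, we have $|c(1-z)+d(1+z)|^2=c^2|1-z|^2+d^2|1+z|^2$. Hence $|H|\le u$, that is, $f\le\sigma^2+P+P_R$. Water-filling with power $P$ therefore covers the whole band, at level $\sigma^2+P+P_R$. With $\varphi(x)=\sqrt{N_0+P_Sx^2}$, the same identity gives
$$f=\left|\frac{(1-\tau)\varphi(u)(1-z)+\tau\varphi(v)(1+z)}{(1-\tau)(1-z)+\tau(1+z)}\right|^2 .$$
Neither polynomial vanishes in the closed unit disc, so the mean of the log-modulus of each over the circle is its value at $z=0$. The water-filling rate [17] is thus
$$R_1-\ln\frac{\mathbb E\varphi(\xi)}{\sigma},$$
where $\xi$ equals $u$ with probability $1-\tau$ and $v$ otherwise. This variable has mean $1$ and variance $P_R/P_S$.

Let $\ell(x)=(N_0+P_Sx)/\sigma$. Then $\varphi^2-\ell^2=(1-\rho)P_S(x-1)^2$, and $\varphi+\ell\ge2\ell(v)$ for $x\ge v$. Therefore
$$\mathbb E\varphi(\xi)\le\sigma+\frac{(1-\rho)P_R}{2\ell(v)},$$
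and $\ln(1+x)\le x$ gives (4).

For (5), run this scheme with powers $(P',P_R')$ and a random Gaussian codebook having the water-filling spectrum. The received signal is then white and Gaussian, with variance $\sigma^2+P'+P_R'$. At time $1$ the source passes a second message, of rate below the minimum in (5), to the relay. Both map it to the same white unit-power Gaussian codeword, which they superimpose with amplitudes $a$ and $b$. The destination decodes this codeword first and subtracts it. ∎

### B. An Entropy Inequality

In this subsection $P_S,N_0>0$ and $P\ge0$ are arbitrary parameters, which determine $\sigma^2,\rho,L,\theta$ and $R_0$ as above.

*Proposition 2:* Let $X,A,Z$ be independent vectors in $\mathbb R^n$ with finite second moments, with $Z\sim\gamma_{N_0}$ and $h(A)$ finite. Then
$$\begin{aligned}I(X;X+A+Z)\le{}& nR_0+\frac{\operatorname{Var}X-nP}{2L}\\ &+\frac{P_S}{N_0}\Big\{h(A+Z)-ng(\sigma^2)-\theta\big[h(A)-ng(P_S)\big]\Big\}.\end{aligned} \tag{6}$$

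Let $m^2(A;B)$ denote the squared maximal correlation. It is the least $\lambda$ such that $\mathbb E\big[\mathbb E[\phi(A)|B]^2\big]\le\lambda\,\mathbb E\phi(A)^2$ for all square-integrable $\phi(A)$ of mean zero. We use three known facts.

- **(F1)** Processing the two arguments separately does not increase $m^2$. For two independent pairs taken together, $m^2$ is the larger of the two individual values [18]. For independent $G\sim\gamma_{P_S}$ and $Z\sim\gamma_{N_0}$, $m^2(G;G+Z)=\rho$.
- **(F2)** (de Bruijn's identity in integral form [19].) Let $A$ have finite second moment, let $G\sim\gamma_q$ be independent of it, and let $p_s$ be the density of $A_s=\sqrt sA+\sqrt{1-s}\,G$. Then
$$D(A\|\gamma_q)=\int_0^1\frac q{2s}\,\mathbb E\big\|\nabla\ln p_s(A_s)+A_s/q\big\|^2\,ds.$$
- **(F3)** For independent $Z\sim\gamma_{N_0}$, the entropy $h(A+Z)$ is continuous in the law of $A$ under the quadratic Wasserstein distance $W_2$ [20].

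*Lemma 1:* Let $A$ have mean zero and finite second moment, and let $B=A+Z$ with $Z\sim\gamma_{N_0}$ independent of $A$. If $m^2(A;B)\le\theta$, then
$$D(B\|\gamma_{\sigma^2})\le\rho\theta\,D(A\|\gamma_{P_S}).$$

*Proof:* Take $G\sim\gamma_{P_S}$ and $Z'\sim\gamma_{N_0}$, independent of each other and of $(A,Z)$. For $0<s<1$, set
$$A_s=\sqrt sA+\sqrt{1-s}\,G,\qquad B_s=\sqrt sB+\sqrt{1-s}\,(G+Z').$$
By (F1), $m^2(A_s;B_s)\le\max\{\theta,\rho\}=\theta$.

The difference $B_s-A_s$ has law $\gamma_{N_0}$ and is independent of $A_s$. The scores $\psi_A=\nabla\ln p_{A_s}(A_s)$ and $\psi_B=\nabla\ln p_{B_s}(B_s)$ are square-integrable, and differentiating the convolution gives the usual identities
$$\mathbb E[\psi_A|B_s]=\psi_B,\qquad \mathbb E[A_s|B_s]=B_s+N_0\psi_B.$$
It follows that
$$\psi_B+B_s/\sigma^2=\rho\,\mathbb E[\psi_A+A_s/P_S\,|\,B_s].$$
Each coordinate of $\psi_A+A_s/P_S$ has mean zero, so
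$$\sigma^2\,\mathbb E\|\psi_B+B_s/\sigma^2\|^2\le\rho\theta\,P_S\,\mathbb E\|\psi_A+A_s/P_S\|^2 .$$
Divide by $2s$, integrate, and apply (F2) to both sides. ∎

*Proof of Proposition 2:* Write $B=A+Z$.

*Step 1: (6) holds if $m^2(A;B)\le\theta$.* Both the hypothesis and (6) are unchanged by translating $A$, so assume $\mathbb EA=0$. Put $e=\mathbb E\|A\|^2-nP_S$, $D_A=D(A\|\gamma_{P_S})$ and $D_B=D(B\|\gamma_{\sigma^2})$. Then
$$h(A)=ng(P_S)+\frac e{2P_S}-D_A,\qquad h(B)=ng(\sigma^2)+\frac e{2\sigma^2}-D_B.$$
The Gaussian maximum-entropy bound and concavity of $g$ give
$$h(X+B)\le ng(L)+\frac{\operatorname{Var}X-nP+e}{2L}.$$
Substitute these into (6), using $I(X;X+B)=h(X+B)-h(B)$. The terms in $e$ cancel, because $1/L-1/\sigma^2=(\rho-\theta)/N_0$. It remains to show that $D_B\le(P_S/N_0)(\theta D_A-D_B)$, which is Lemma 1.

*Step 2: (6) holds for bounded $A$.* Fix the law of $X$ and a closed ball $K$. Over the laws of $A$ on $K$, consider
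$$F=I(X;X+B)-\frac{P_S}{N_0}\,\delta,\qquad \delta=h(B)-\theta h(A),$$
with $h(A)=-\infty$ if $A$ has no density. These laws form a weakly compact set, on which weak convergence implies $W_2$ convergence. By (F3), $h(B)$ and $h(X+B)$ are continuous. The entropy $h(A)=\ln\operatorname{vol}K-D(A\|{\rm Unif}(K))$ is upper semicontinuous. So $F$ has a maximizer, and the maximizer has a density $p$ with finite entropy.

Let $A\sim p$, and let $\phi$ be bounded with $\mathbb E\phi(A)=0$. For small $\epsilon$, let $A_\pm$ have densities $p(1\pm\epsilon\phi)$. Then $B_\pm=A_\pm+Z$ have densities $p_B(1\pm\epsilon\hat\phi)$, where $\hat\phi(B)=\mathbb E[\phi(A)|B]$. Expanding $x\ln x$ gives
$$\frac{\delta_++\delta_-}2-\delta=\frac{\epsilon^2}2\Big(\theta\,\mathbb E\phi(A)^2-\mathbb E\hat\phi(B)^2\Big)+O(\epsilon^4). \tag{7}$$

The channel from $X$ to $X+B$ is linear in the law of $A$, and mutual information is convex in the channel. Hence the average of the two perturbed mutual informations is at least the unperturbed one. Since $\frac12(F_++F_-)\le F$, the left side of (7) is nonnegative. Letting $\epsilon\to0$, and using that bounded functions are dense in $L^2$, we obtain $m^2(A;B)\le\theta$.

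By Step 1, the maximizer satisfies (6). Inequality (6) bounds $F$ by a quantity that does not depend on $A$, so it holds for every law on $K$.

*Step 3: general $A$.* Condition $A$ on $\|A\|\le r$ and let $r\to\infty$. The conditioned laws converge in $W_2$, and their entropies converge to $h(A)$ because $p_A\ln p_A$ is integrable. By (F3), (6) passes to the limit. ∎

*Remark 1:* Choose $P_S$ to be the entropy power of $A$, and $nP=\operatorname{Var}X$. The braces in (6) then contain the deficit in the entropy power inequality for $A+Z$. That deficit is at least $N_0/P_S$ times the amount by which any input beats the Gaussian-noise rate $nR_0$. Taking $X=0$ recovers the entropy power inequality with a Gaussian summand. □

### C. An Upper Bound on the Capacity

For $0<\lambda<1$, define
$$\Gamma_\lambda=\inf_{w\ge\lambda}\Big[\frac{wP_R}{2L}+\frac{C_{SR}}{1+w}\Big].$$

*Proposition 3:* The following bounds hold at all powers.

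a) If $C_{SR}=C_{RS}=0$, then for every $d>0$,
$$C\le\mathcal C\Big(\frac P{N_0+d}\Big)+\frac d{2(N_0+d)}\Big[\ln\frac{L+P_R}{P+N_0+d}-\frac{P+d}{P+N_0+d}\ln\frac{P_S}d\Big]. \tag{8}$$
The choice $d=P_S$ gives (2).

b) If $C_{RS}=0$, then $C\le R_0+\Gamma_\rho$.

c) For arbitrary conferencing capacities,
$$C\le R_0+\frac{\rho P_R}{2L}+\frac{C_{SR}}{1+\rho}+\rho\theta\,C_{RS}.$$

*Proof:* Fix a code of rate $R$ and drop the superscript $n$ from sequences. Let $T=(T_{SR},T_{RS})$ be the whole conference, and let $A=X_R+S$. Since $X_{R,i}$ is independent of $S_i$, we have $\mathbb E\|A\|^2\le n(P_S+P_R)$.

The event $\{T=t\}$ is the intersection of an event determined by $W$ and an event determined by $S$. Given $T=t$, therefore, $W$ and $S$ remain independent, $X$ is a function of $W$, and $X_{R,i}$ is a function of $S^{i-1}$. In particular, $X$, $A$ and $Z$ are conditionally independent.

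For fixed $t$, the map $S\mapsto A$ shifts each coordinate by a function of the earlier ones. It is thus a bijection that preserves Lebesgue measure, and
$$h(A|T)=h(S|T)=ng(P_S)-I(S;T).$$
Given $W$, the sequence $T_{RS}$ determines $T$, so $I(S;T)\le H(T|W)\le nC_{RS}$. Likewise $I(W;T)\le nC_{SR}$.

By Fano's inequality, up to terms $o(n)$ that we omit,
$$nR\le nC_{SR}+I(X;Y|T),\qquad nR\le h(Y)-h(Y|W,T).$$
Here $I(X;Y|T)=h(Y|T)-h(A+Z|T)$ and $h(Y|W,T)=h(A+Z|T)$.

*Part a).* Now $T$ is constant. Put $\Delta_d=h(A+Z)/n-g(N_0+d)$. Proposition 2, with $d$ in place of its parameter $P_S$, gives
$$R\le\mathcal C\Big(\frac P{N_0+d}\Big)+\frac d{N_0}\Big[\Delta_d-\frac{P+d}{2(P+N_0+d)}\ln\frac{P_S}d\Big].$$
The maximum-entropy bound gives
$$R\le\frac12\ln\frac{L+P_R}{N_0+d}-\Delta_d.$$
Averaging with weights $N_0/(N_0+d)$ and $d/(N_0+d)$ eliminates $\Delta_d$ and yields (8).

*Parts b) and c).* Define $\Delta$ and $a,b\ge0$ by
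$$n\Delta=h(A+Z|T)-ng(\sigma^2),\quad na^2=\mathbb E\|\mathbb E[X|T]\|^2,\quad nb^2=\mathbb E\|\mathbb E[A|T]\|^2.$$
The mean conditional variances of $X$ and $Y$ given $T$ are at most $n(P-a^2)$ and $n(L+P_R-a^2-b^2)$. Conditional independence and the Cauchy–Schwarz inequality give $\mathbb E\|Y\|^2\le n(L+P_R+2ab)$. We obtain
$$R-R_0\le C_{SR}-\frac{a^2}{2L}+\frac\rho{1-\rho}(\Delta+\theta C_{RS}), \tag{9}$$
$$R-R_0\le C_{SR}+\frac{P_R-a^2-b^2}{2L}-\Delta, \tag{10}$$
$$R-R_0\le\frac{P_R+2ab}{2L}-\Delta. \tag{11}$$
Inequality (9) is Proposition 2 averaged over $T$. The other two bound $h(Y|T)$ and $h(Y)$ by maximum entropy and $g(x)\le g(L)+(x-L)/(2L)$.

For $\rho\le w\le1$, average (9)–(11) with weights $1-w$, $w^2/(1+w)$ and $w/(1+w)$. The terms in $a,b$ add up to $-(a-wb)^2/(2L(1+w))\le0$, so
$$R-R_0\le\frac{wP_R}{2L}+\frac{C_{SR}}{1+w}-\frac{w-\rho}{1-\rho}\,\Delta+\frac{(1-w)\rho\theta}{1-\rho}\,C_{RS}. \tag{12}$$
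Taking $w=\rho$ proves c).

If $C_{RS}=0$, then $T$ is independent of $S$. Hence $\mathbb E[A|T]=\mathbb E[X_R|T]$, so that $b^2\le P_R$. Also $h(A|T=t)=ng(P_S)$ for every $t$, so that $\Delta\ge0$ by the entropy power inequality. Thus (12) gives the bound required in b) for $\rho\le w\le1$.

For $w>1$, average (10) and (11) with weights $1/(1+w)$ and $w/(1+w)$, and use
$$P_R+\frac{2wab-a^2-b^2}{1+w}\le P_R+(w-1)b^2\le wP_R.$$
This completes b). ∎

*Remark 2:* Without conferencing, the cut-set bound of [1] is at least $\min\{R_1,\mathcal C(P/N_0)\}$. For $P,P_R>0$, bound (8) is below $R_1$ at $d=P_S$ and below $\mathcal C(P/N_0)$ for small $d$. So the cut-set bound is never tight in this case. □

### D. An Upper Bound on the Rate (3)

Proposition 2 also limits the rate (3), with the smaller constant
$$\kappa=\frac{\theta P_S}{\theta P_S+N_0}<\rho .$$

*Proposition 4:* If $C_{RS}=0$, then $R_{\rm LSY}\le R_0+\Gamma_\kappa$. If also $C_{SR}=0$, then
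$$R_{\rm LSY}\le R_0+\kappa\,(R_1-R_0). \tag{13}$$

*Proof:* Fix a law in (3), and let $R$ be the minimum of the three terms. Put
$$Q=(U,X_R,V),\qquad I_1=I(S;Q)=I(V;S|X_R,U),\qquad I_2=I(S+Z;Q).$$
We may assume $I_1<\infty$, since otherwise $R=-\infty$. Let $\Delta=I_1-I_2$, which is nonnegative by data processing. Let $a^2=\mathbb E\big[\mathbb E[X|U]^2\big]$ and $b^2=\mathbb E\big[\mathbb E[X_R|U]^2\big]\le P_R$.

Given $Q$, the input $X$ has law $p(x|u)$ and is independent of $S$. Apply Proposition 2 conditionally on $Q$, with $n=1$ and $A=S$. This gives
$$I(X;Y|Q)\le R_0-\frac{a^2}{2L}+\frac{P_S}{N_0}(\theta I_1-I_2)\le R_0-\frac{a^2}{2L}+\frac\kappa{1-\kappa}\,\Delta, \tag{14}$$
where the last step uses $I_2\ge\theta I_2$ and $\kappa/(1-\kappa)=\theta P_S/N_0$.

Next, $h(Y|X,Q)=g(\sigma^2)-I_2$. The second and third terms of (3) are therefore at most
$$C_{SR}+h(Y|U)-g(\sigma^2)-\Delta\qquad\text{and}\qquad h(Y)-g(\sigma^2)-\Delta .$$
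Bounding these entropies as before shows that $R$ satisfies (9)–(11), with $C_{RS}=0$ and $\kappa$ in place of $\rho$. The same averaging gives $R\le R_0+\Gamma_\kappa$.

If $C_{SR}=0$, the second term of (3) is at most $R_1-\Delta$. Averaging this bound with (14), with weights $\kappa$ and $1-\kappa$, gives (13). ∎

## IV. SPECIAL CASES AND CAPACITY RESULTS

By the *low-power limit* we mean that $P_S$ and $N_0$ are fixed, $P_R>0$, $P\to0$ and $P_R/P\to0$. In this limit $L\to\sigma^2$, $v\to1$, and
$$\kappa\to\kappa_0=\frac{\rho^2}{1-\rho+\rho^2}<\rho.$$

### A. No Message or State Cooperation

For $P,P_R>0$, write $\eta(R)=(R-R_0)/(R_1-R_0)$ for the fraction of the gain $R_1-R_0$ that a rate $R$ achieves.

*Proposition 5:* Let $C_{SR}=C_{RS}=0$.

a) We have $\eta(C)\le\rho$ at all powers, and $\eta(C)\to\rho$ in the low-power limit.

b) In the low-power limit, $\limsup\eta(R_{\rm LSY})\le\kappa_0$.

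c) For each fixed $0<P<\rho N_0$, we have $R_{\rm LSY}<C$ for all sufficiently small $P_R>0$.

*Proof:* The upper bounds in a) and b) are (2) and (13). Both in the low-power limit and when $P_R\to0$ with $P$ fixed, we have $v\to1$ and $R_1-R_0\sim P_R/(2L)$. Proposition 1 then gives
$$\eta(C)\ge1-\frac{(1-\rho)L}{\sigma^2}-o(1). \tag{15}$$
In the low-power limit the right side tends to $\rho$, which completes a). For c), note that
$$\kappa=1-\frac{(1-\rho)L}{L-\rho N_0}.$$
The limit of the right side of (15) exceeds $\kappa$ when $L-\rho N_0<\sigma^2$, that is, when $P<\rho N_0$. ∎

*Remark 3:* In the low-power limit, noise shaping multiplies the gain of (3) over $R_0$ by at least $\rho/\kappa_0=\rho+N_0/P_S$. This factor always exceeds $1$, and it is unbounded in $N_0/P_S$. It refers to the gain due to the relay, not to the total rate. □

*Remark 4:* In (3), take $U$ constant, independent Gaussian inputs, and a Gaussian description $V$ of $S$ with mean-square error $D=P_S(P+N_0)/(P+N_0+P_R)$. Without conferencing, all three terms then equal $\mathcal C(P/(N_0+D))$. As $P_R\to0$, this rate has $\eta\to\rho P/(P+N_0)$. So for a weak relay, (2) is also asymptotically tight as $P\to\infty$, and there the scheme of [1] attains it. □

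Suppose now that a unit of relay energy costs $w>0$ times as much as a unit of source energy. The price at which the relay stops being worth using can be found exactly.

*Corollary 1:* Without conferencing, the largest rate per unit cost, $\sup_{P,P_R}C/(P+wP_R)$, equals the no-relay value $1/(2\sigma^2)$ if and only if $w\ge\rho$.

*Proof:* By (2) and $\mathcal C(x)\le x/2$, we have $C\le(P+\rho P_R)/(2\sigma^2)$, which settles $w\ge\rho$. For $w<\rho$, take $P_R=P^{3/2}$ and let $P\to0$. Proposition 5a) gives $C=(P+\rho P_R)/(2\sigma^2)+o(P_R)$, which eventually exceeds $(P+wP_R)/(2\sigma^2)$. ∎

### B. Message Cooperation Only

With a source-to-relay link, the relay must divide its power between shaping the interference and sending the message coherently. The two uses compete when $C_{SR}$ is of the order of $P_R/\sigma^2$. For $c\ge0$, define
$$\Phi_\lambda(c)=\min_{w\ge\lambda}\Big[w+\frac c{1+w}\Big]=\begin{cases}\lambda+\dfrac c{1+\lambda},&c\le(1+\lambda)^2,\\[2mm]2\sqrt c-1,&c\ge(1+\lambda)^2.\end{cases}$$

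*Proposition 6:* Fix $c\ge0$, and let $C_{RS}=0$ and $C_{SR}=cP_R/(2\sigma^2)$. In the low-power limit,
$$C=R_0+\big(\Phi_\rho(c)+o(1)\big)\frac{P_R}{2\sigma^2},\qquad R_{\rm LSY}\le R_0+\big(\Phi_{\kappa_0}(c)+o(1)\big)\frac{P_R}{2\sigma^2}.$$
Moreover, $\Phi_{\kappa_0}(c)<\Phi_\rho(c)$ if and only if $c<(1+\rho)^2$.

*Proof:* The upper bounds follow from Propositions 3b) and 4, because $L\to\sigma^2$ and $\kappa\to\kappa_0$.

For achievability, let $w=\max\{\rho,\sqrt c-1\}$ be the minimizer in $\Phi_\rho(c)$. In (5), choose
$$b=\frac{\sqrt{cP_R}}{1+w},\qquad a=wb.$$
Then $b^2\le P_R$ and $(a+b)^2=cP_R$. Since $P'\sim P$ and $P_R'\le P_R$, the pair $(P',P_R')$ is eventually admissible, and its parameter $v$ tends to $1$. Expanding (4) and (5) gives
$$2\sigma^2(C-R_0)\ge cP_R-a^2+\rho P_R'-o(P_R).$$
Either $w=\rho$ or $P_R'=0$, so $\rho P_R'=w(P_R-b^2)$. The main term on the right is then
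$$cP_R+wP_R-w(1+w)b^2=\Big(w+\frac c{1+w}\Big)P_R=\Phi_\rho(c)P_R .$$

For the last claim, $w+c/(1+w)$ is convex in $w$, and its derivative at $w=\rho$ is positive exactly when $c<(1+\rho)^2$. ∎

*Remark 5:* For $c\ge(1+\rho)^2$, the scheme in the proof has $P_R'=0$ and ignores the state. So in this limit, the rate (3) is optimal to first order only when the state is not needed to first order. □

## V. NUMERICAL RESULTS

Take $P=P_R=P_S=N_0=1$, with no conferencing. These are the powers plotted in [1], at 0 dB. The cut-set bound with independent inputs is $0.5$ bit. Bound (2) is below $0.397$ bit, and (8) with $d=1/2$ is below $0.382$ bit. The rate in Remark 4 is $0.339$ bit, so (8) removes more than 70% of the gap.

The table lists rounded values of $\eta$ for $P_S=1$, $P=10^{-2}$ and $P_R=10^{-4}$, again with no conferencing.

| $N_0$ | Gaussian choice in (3), Remark 4 | Bound (13) on every choice in (3) | Noise shaping (4) | Capacity bound (2) |
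|---|---|---|---|---|
| 0.25 | 0.031 | 0.762 | 0.795 | 0.8 |
| 1 | 0.005 | 0.334 | 0.492 | 0.5 |
| 9 | 0.0001 | 0.011 | 0.097 | 0.1 |

## VI. CONCLUDING REMARKS

Without conferencing, $P_S/(P_S+N_0)$ is the supremum, over all powers, of the fraction of the gain $R_1-R_0$ that strictly causal state information at the relay can deliver. In the low-power limit this fraction is reached by shaping the interference and cannot be reached by the rate (3). The converse remains tight to first order with a message link of capacity proportional to $P_R$. We have not determined the capacity at general powers, and we do not claim that the coefficient of $C_{RS}$ in Proposition 3c) is best possible.
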